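\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sNB}{\mathrm{sNB}}
\newcommand{\cost}{\mathsf{M}}
\newcommand{\emin}{\epsilon_{\min}}

\begin{document}

\title{The OT-Channel Cost of Personalized Differentially Private Summation at Every Collusion Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In threshold personalized multi-party differential privacy (TPMDP), $n$ parties with individual privacy budgets compute a query while up to $t$ of them collude. With equal budgets, the mechanism of Liu et al.\ multiplies a curator's noise variance by $k=n/h$, where $h=n-t$. We ask how far the error can be lowered if $M$ pairs of parties have an oblivious transfer (OT) channel. For summation, we determine the optimal mean squared error up to absolute constants, for all $n$, $t$ and $M$ and for personalized budgets $(\epsilon_j,\delta)$. We assume statistical privacy against a fixed semi-honest coalition, a public input-independent channel graph, a common output with bias at most $1/4$, $\epsilon_j\le1$, and $0\le\delta\le(\min_j\epsilon_j/10)^5$. For example, with equal budgets and input ranges and $\delta=0$, reducing the overhead from $k$ to $v$ takes
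\[
\Theta\Big(\frac{n^2}{v}\min\Big\{1,\frac{\ln k}{h\ln v}\Big\}\Big)
\]
channels, for $C\le v\le k/C$ with $C$ an absolute constant. The lower bound allows any number of rounds and arbitrary two-party correlations on the channels. Its main ingredient is an Erd\H{o}s--Stone type theorem that is uniform in the number and size of the parts, which we prove by an entropy argument.
\end{abstract}

\begin{IEEEkeywords}
Differential privacy, secure multi-party computation, personalized privacy, oblivious transfer, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Many distributed systems need the total of values that their members will not disclose. The members may want different levels of differential privacy (DP), and some of them may pool what they see. Liu et al.~\cite{tpmdp} formalized this setting as TPMDP. In their mechanism, every party contributes independent Gaussian noise to a secure computation, and a linear program chooses the variances. Write $h=n-t$ and $k=n/h$. When all parties receive the output, the optimum of that program is within a factor of two of the sum of the $\lfloor k\rfloor$ largest individual variance requirements. A trusted curator would pay only the largest one.

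Sampling the noise jointly removes this overhead~\cite{odo}. Without an honest majority, the standard way to do so uses an OT channel between every pair of parties. The number of channels is an established cost measure~\cite{hik,krs}, because setting up a channel is expensive and reusing it is cheap. The mechanism of~\cite{tpmdp} needs no channel to compute a sum. We determine, up to constant factors, what is possible between these two extremes, in the model of Section~\ref{sec:model}.

For equal budgets and ranges, the answer depends on $t$ and $\delta$ through four regimes (Table~\ref{tab:regimes}). The overhead $k$ cannot be improved by more than a constant factor with $\min\{n,k\ln(1/\delta)\}$ channels. For large $k$, reducing it to a large constant takes
\[
\Theta\big(k^2\min\{\ln(1/\delta),\ h\ln k,\ h^2\}\big)
\]
channels. For personalized budgets, we obtain a closed formula that extends the optimum of~\cite{tpmdp}. It is attained by placing the most stringent parties in committees with sizes proportional to their noise scales, and protecting the others collectively.

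Most of the work is in the lower bound. Possible honest sets with no channel between them must each be given their own noise, so we need to find many such sets in an arbitrary sparse graph. For $h=1$ this is Tur\'an's theorem. For larger $h$ it is a quantitative Erd\H{o}s--Stone problem, in which both the number and the size of the parts may grow with $n$. We solve that problem up to constant factors in the range we need (Corollary~\ref{cor:turan}). We then randomize the solution, so that a random channel graph cannot hide its failures in $\delta$.

\section{Preliminaries}

\subsection{Secure Computation}

We use two standard facts about semi-honest parties connected by private links~\cite{goldreich,beaver}.
\begin{enumerate}
\item[(F1)] A sum modulo $N$ can be computed with perfect privacy against every coalition, without any setup.
\item[(F2)] If every two members of a set share enough OT correlations, the set can evaluate any finite Boolean circuit with uniform random bits and private outputs, with perfect privacy against every coalition.
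\end{enumerate}

\subsection{Divisible Noise}

For a \emph{weight} $\omega>0$ and a \emph{scale} $s>0$, let $\sNB(\omega,s)$ be the law of the difference of two independent negative binomial variables with mass function
\[
\binom{i+\omega-1}{i}e^{-i/s}(1-e^{-1/s})^\omega,\qquad i=0,1,\dots
\]
It has support $\mathbb Z$, mean zero and variance at most $2\omega s^2$. At a fixed scale, weights add under convolution. Weight one gives the discrete Laplace law, with mass proportional to $e^{-|i|/s}$ (see~\cite{bbgn,trust}).

\section{Problem Formulation}\label{sec:model}

\subsection{Computation and Threat Model}

Let $1\le t\le n-1$. Party $j$ holds $x_j\in\{0,\dots,\Delta_j\}$, where $\Delta_j\ge1$ is an integer, and the query is $F(\boldsymbol x)=\sum_jx_j$. Its budget is $(\epsilon_j,\delta)$. Throughout,
\begin{equation}\label{eq:assume}
0<\epsilon_j\le1,\qquad 0\le\delta\le(\emin/10)^5,
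\end{equation}
where $\emin=\min_j\epsilon_j$. Put $\sigma_j=\Delta_j/\epsilon_j$, order the parties so that $\sigma_1\ge\dots\ge\sigma_n$, and let $S_m=\sum_{j\le m}\sigma_j$.

\begin{definition}[$M$-channel protocol]
A public random string $\rho$, independent of the inputs, determines a graph $G$ on $[n]$ with at most $M$ edges. The endpoints of each edge receive a pair of correlated strings. Given $\rho$, these pairs have arbitrary laws and are independent of each other and of the inputs. The parties then use private coins and communicate for finitely many rounds over private links, which exist between \emph{all} pairs. They all output the same real number $Y$. All random variables are discrete.
\end{definition}

An edge may thus carry any number of OT correlations. The view $\mathcal V_A$ of a coalition $A$ consists of $\rho$ and its members' inputs, coins, setup strings and messages.

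\subsection{The Optimal Error}

\begin{definition}\label{def:opt}
A protocol is \emph{private} if
\[
\Pr[\mathcal V_A(\boldsymbol x)\in O]\le e^{\epsilon_j}\Pr[\mathcal V_A(\boldsymbol x')\in O]+\delta
\]
for all $|A|\le t$, all $j\notin A$, all $\boldsymbol x,\boldsymbol x'$ differing only at $j$, and all sets $O$. We let $\OPT(M)$ be the infimum of the \emph{error} $\max_{\boldsymbol x}\E(Y-F(\boldsymbol x))^2$ over private $M$-channel protocols with $|\E Y-F(\boldsymbol x)|\le1/4$ for every $\boldsymbol x$.
\end{definition}

\textbf{Comparison with existing works:} This is the statistical TPMDP of~\cite{tpmdp} with all parties active and any simulation error counted in $\delta$. The bias condition holds for the mechanism of~\cite{tpmdp}. It is required only on average over $\rho$, so it permits subsampling followed by reweighting.

\section{The Optimal Trade-off}

\subsection{Main Result}\label{sec:main}

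Let $\ell=\min\{\ln(1/\delta),\,h\ln(ek)\}\ge1$. For real $v\ge1$, define
\begin{equation}\label{eq:lambda}
\begin{aligned}
\lambda(v)&=\min\Big\{\ell,\ h+\frac{\ell}{\ln(ev)},\ h^2\Big\},\\
\cost(v)&=k^2\lambda(v)/v.
\end{aligned}
\end{equation}
The function $\lambda$ is nonincreasing and at least $1$. Let $v^*$ be the largest $v\in[1,k]$ with $\cost(v)\ge M$, or $1$ if there is none. Set
\[
m=\min\{n,\ M,\ \lfloor\sqrt{Mv^*}\rfloor\}.
\]
If $M\le k$, then $v^*=k$ and $m=M$.

\begin{theorem}\label{thm:main}
Under Eq.~\eqref{eq:assume}, for every integer $M\ge0$ we have $\OPT(M)=\Theta(\Psi)$ with absolute constants, where
\begin{equation}\label{eq:psi}
\Psi=\sigma_1^2+\frac{S_m^2}{M}+\sum_{M<j\le k}\sigma_j^2
\end{equation}
and the middle term is zero for $M=0$. Without the bias condition, every private $M$-channel protocol still has error $\Omega(\emin^2\Psi)$.
\end{theorem}

In particular, the bias condition is unnecessary when the $\epsilon_j$ are bounded below by a constant.

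\begin{corollary}\label{cor:equal}
Assume Eq.~\eqref{eq:assume} and $\sigma_j=\sigma$ for all $j$. Then $\OPT(M)=\Theta(v^*\sigma^2)$. There is an absolute constant $C$ such that, for $C\le v\le k/C$, the least $M$ with $\OPT(M)\le v\sigma^2$ is $\Theta(\cost(v))$.
\end{corollary}

\begin{table}[t]
\centering
\caption{Channels needed for overhead $v$ in Corollary~\ref{cor:equal}.}\label{tab:regimes}
\begin{tabular}{ll}
\toprule
Regime & Order of the channel count\\
\midrule
$\ell\le h$ & $k^2\ell/v$\\
$h\le\ell\le h\ln(ev)$ & $k^2h/v$\\
$h\ln(ev)\le\ell\le h^2\ln(ev)$ & $k^2\ell/(v\ln(ev))$\\
$h^2\ln(ev)\le\ell$ & $n^2/v$\\
\bottomrule
\end{tabular}
\end{table}

The next two subsections give the steps of the argument. All proofs are in the appendices.

\subsection{Committee Mechanism}\label{sec:upper}

A \emph{plan} is a finite list of committees $Q\subset[n]$, each with a weight $\omega_Q$ and a scale $s_Q$. Its graph is the union of the cliques on its committees. It \emph{covers} $j$ against $A$ if, for some $s\ge2\sigma_j$, the committees of scale $s$ not contained in $A$ have total weight at least one. Alg.~\ref{alg:com} executes a plan.

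\begin{algorithm}
\caption{Committee mechanism}\label{alg:com}
\begin{algorithmic}[1]
\STATE Draw a plan publicly and set up its OT channels.
\STATE Each committee $Q$ uses (F2) to obtain uniform additive shares modulo $N$ of a noise $Z_Q$, drawn from a dyadic approximation of $\sNB(\omega_Q,s_Q)$ modulo $N$.
\STATE The parties use (F1) to add all inputs and shares.
\STATE Output the representative of the sum in $(-N/2,N/2]$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:plan}
Consider a random plan with finitely many outcomes, each having at most $M$ edges and $\sum_Q\omega_Qs_Q^2\le V$. Suppose that for every $|A|\le t$ and $j\notin A$, it covers $j$ against $A$ with probability at least $1-\delta$. Then $\OPT(M)\le3V$.
\end{lemma}

A party is always covered by a committee of weight one and sufficient scale that contains it.

\begin{lemma}[Personal protection]\label{lem:personal}
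For $M\ge1$, there is a plan with at most $M/2$ edges and $\sum_Q\omega_Qs_Q^2=O(\sigma_1^2+S_m^2/M)$ that covers every $j\le m$ against every $A\not\ni j$.
\end{lemma}

The other parties rely on committees that meet the honest set somewhere.

\begin{lemma}[Collective protection]\label{lem:collective}
For $1\le v\le k$, there is a random list of weighted committees, always with total weight $O(v)$ and $O(\cost(v))$ edges, such that every fixed $h$-set meets committees of total weight at least one with probability at least $1-\delta$.
\end{lemma}

Together, these lemmas give the upper bound in Theorem~\ref{thm:main}.

\subsection{Lower Bound}\label{sec:lower}

Two vertex sets are \emph{separated} if they are disjoint and no edge joins them. A \emph{separated family} consists of a set $J\subset[n]$ and pairwise separated sets $H_j\ni j$, for $j\in J$, with $h\le|H_j|<n$.

\begin{definition}[Spread rule]
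A \emph{rule} assigns a random separated family to every graph $G$ with at most $M$ edges. Write $p_j(G)=\Pr[j\in J]$. The rule is \emph{spread} if there are distributions $\nu_j$, not depending on $G$, such that
\[
\Pr[H_j=H\mid j\in J]\le8e^{\ell/5}\nu_j(H)
\]
for all $G$, $j$ and $H$ with $p_j(G)>0$.
\end{definition}

The coalition is fixed before $G$ is drawn. Spreadness limits how much the analysis can gain by choosing it afterwards.

\begin{lemma}\label{lem:rule}
Assume Eq.~\eqref{eq:assume}. For every spread rule, every private $M$-channel protocol with bias at most $1/4$ has error at least
\[
\frac1{100}\sum_j\frac{\sigma_j^2}{\E_\rho[1/p_j(G)]},
\]
where terms with infinite denominator are zero. Without the bias condition, this holds with $\Delta_j$ in place of $\sigma_j$.
\end{lemma}

To construct rules, we need large separated families. The next theorem supplies them. Here $e(B,B')$ is the number of edges between $B$ and $B'$.

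\begin{theorem}\label{thm:sep}
Let $h\ge1$ and $w\ge2$ be integers, and let $K\ge16$. Let $B_1,\dots,B_w$ be disjoint vertex sets in a graph, each of size at least $Kh$. Put
\[
\theta=2^{-10}\min\Big\{1,\frac{\ln K}{h\ln(ew)}\Big\},
\]
and suppose that
\begin{equation}\label{eq:density}
\sum_{i<j}\frac{e(B_i,B_j)}{|B_i||B_j|}\le\theta w.
\end{equation}
Then one can choose pairwise separated $h$-sets $C_i\subset B_i$ for at least $w/2$ indices $i$.
\end{theorem}

The proof adds one vertex at a time and discards its neighbors in the other blocks. This can make the remaining graph denser. We show that any such increase could be turned into an equal \emph{decrease} by moving all the discarded mass into one block, at an entropy cost proportional to $\ln(ew)$. At a minimizer of density plus relative entropy, the increase must therefore be small.

The following randomized form also avoids a prescribed set. We use that set for the neighbors of selected stringent parties.

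\begin{lemma}\label{lem:cores}
Let $\gamma=2^{-26}$, $1/\gamma\le v\le k$ and $M\le\cost(v)$. Let $R\subset[n]$ have size at least $n/2$. There is a distribution $\nu$ on the $h$-subsets of $R$ with the following property. For every graph with at most $M$ edges and every set $X$ with $|X|\le\gamma k\sqrt{\lambda(v)}$, there is a random sequence of $\lfloor\gamma v\rfloor$ pairwise separated $h$-subsets of $R\setminus X$, each with law at most $8e^{\ell/5}\nu$ pointwise.
\end{lemma}

Lemmas~\ref{lem:rule} and~\ref{lem:cores} lead to the lower bound in Theorem~\ref{thm:main}. Lemmas~\ref{lem:collective} and~\ref{lem:cores} also give a purely combinatorial statement.

\begin{corollary}\label{cor:turan}
There is an absolute constant $C$ such that, for positive integers $n,h,v$ with $C\le v\le n/(Ch)$, the least number of edges in an $n$-vertex graph without $v$ pairwise separated $h$-sets is
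\[
\Theta\Big(\frac{n^2}{v}\min\Big\{1,\frac{\ln(n/h)}{h\ln v}\Big\}\Big).
\]
\end{corollary}

\textbf{Comparison with existing works:} At $M=0$, Eq.~\eqref{eq:psi} has the order of the optimum in~\cite[Theorem~2]{tpmdp} with variance requirements $\sigma_j^2$. That allocation, used with $\sNB$ noise, is therefore optimal up to a constant among all protocols in our model without channels. For $M=0$, equal ranges, a common constant $\epsilon$ and $\delta=0$, the lower bound follows from~\cite[Theorem~10]{trust}. The criterion of~\cite{hik,krs} for general secure computation is the absence of \emph{two} separated $h$-sets. Two such sets force only a constant factor in the error, which is why we have to find many.

\section{Related Work}

\textbf{Secure multi-party computation.} Harnik, Ishai and Kushilevitz~\cite{hik} began the study of the number of OT channels. They showed that $O(n)$ channels suffice when a constant fraction of the parties is honest, using committees in the style of Bracha~\cite{bracha}. Kumaresan, Raghuraman and Sealfon~\cite{krs} characterized the graphs that support OT between all pairs. Lemma~\ref{lem:collective} adapts the committee idea to a setting where only a $1/v$ fraction of the committees needs an honest member.

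\textbf{Multi-party differential privacy.} Joint noise generation goes back to~\cite{odo}; see~\cite{fuwang} for recent samplers. Lower bounds for summation without setup appear in~\cite{bno,css}, and we use the transcript factorization of~\cite{bno}. Ghazi et al.~\cite{trust} treat disjoint honest sets as users of the local model. Lemma~\ref{lem:rule} develops that idea for random channel graphs and unequal budgets. Correlated noise is studied in~\cite{cordp,pathegama}. Haitner et al.~\cite{haitner} show that sufficiently accurate computationally private inner products imply OT, which concerns assumptions rather than channel counts.

\textbf{Extremal graph theory.} Pairwise separated sets form a complete multipartite subgraph of the complement graph. Chv\'atal and Szemer\'edi~\cite{cs} and Bollob\'as and Kohayakawa~\cite{bk} obtained parts of the right logarithmic size, for a fixed number of parts and sufficiently large $n$. Their results reach the Tur\'an density. Theorem~\ref{thm:sep} gives up a constant factor in the density of missing edges, and in return lets the number and size of the parts grow with $n$. We also use the random-order proof of the Caro--Wei bound~\cite{alonspencer}.

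\section{Conclusions}

We have determined, up to constant factors, how OT channels reduce the error of TPMDP summation in the model of Section~\ref{sec:model}. The constants are not optimized, so the trade-off is informative mainly when $n/(n-t)$ is large. The lower bound does not cover computational privacy, hidden channel graphs, or channels chosen during the execution. These cases and widely differing values of $\delta_j$ are left open.

\appendices

\section{Proofs in Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
With the exact noise laws, the total noise $Z$ has mean zero and variance at most $2V$. For $N\ge4\sum_j\Delta_j$, we have $Y-F=Z$ when $|Z|<N/4$, and $|Y-F|\le3|Z|$ otherwise. By dominated convergence, a large $N$ makes the bias less than $1/4$ and the error less than $3V$.

Every residue has positive probability under every noise law. We can thus choose the dyadic approximations so that the joint law of the noises modulo $N$ changes pointwise by a factor in $[e^{-\zeta},e^\zeta]$. Take $\zeta\le\emin/4$ small enough to preserve the two strict inequalities.

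Fix the plan and a coalition $A$. If $Q\not\subset A$, then what $A$ sees in the sampling by $Q$, including its shares, is independent of $Z_Q$. By (F1), $\mathcal V_A$ is a randomized function of the inputs of $A$ and
\[
F(\boldsymbol x)+\sum_{Q\not\subset A}Z_Q\pmod N.
\]
If $j$ is covered, the exact version of this noise has an independent discrete Laplace summand of scale at least $2\sigma_j$. Changing $x_j$ therefore changes each probability by a factor of at most $e^{\epsilon_j/2+2\zeta}\le e^{\epsilon_j}$. The plans that do not cover $j$ have probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:personal}]
Let $\tau=2S_m/M$ and $b_i=2^{-i}\sigma_1$ for $i\ge0$. Let $n_i$ be the number of parties $j\le m$ with $b_i/2<\sigma_j\le b_i$, so that $\sum_in_ib_i\le2S_m$. Split these $n_i$ parties into at most $1+n_i\tau/b_i$ committees of size at most $\lceil b_i/\tau\rceil$. Give each weight one and scale $2b_i$. Every $j\le m$ is covered by its own committee. There are at most $\sum_in_ib_i/(2\tau)\le M/2$ edges, and
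\[
\sum_Q\omega_Qs_Q^2\le4\sum_i(b_i^2+\tau n_ib_i)=O(\sigma_1^2+S_m^2/M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collective}]
The \emph{singleton list} gives weight $1/h$ to each one-party committee. It has no edges, has total weight $k$, and works for every $h$-set. We may therefore assume $k>50v$. Fix an $h$-set $H$. We give one construction for each term of $\lambda(v)$.

\emph{1) The term $h^2$.} Partition $[n]$ into $\lceil v\rceil$ committees of weight one, with sizes differing by at most one. There are at most $n^2/v=k^2h^2/v$ edges.

\emph{2) The term $h+\ell/\ln(ev)$.} Let $g=\lceil50vh\rceil$ and $r=\lceil2\ell/(h\ln(ev))\rceil$. Fix a partition into $g$ parts with sizes differing by at most one, and take $r$ independent uniformly permuted copies of it. Give every part weight $2/(hr)$. The total weight is $O(v)$. Each party has at most $n/g$ partners in each partition, so there are $O(k^2hr/v)$ edges, as required.

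Reveal the $hr$ positions of the members of $H$ one at a time. Each lands in a part already met with conditional probability at most
\[
\frac{h(n/g)}{n-h}\le\frac1{25v}.
\]
Hence $H$ meets fewer than $hr/2$ parts with probability at most
\[
2^{hr}(25v)^{-hr/2}<(ev)^{-hr/2}\le e^{-\ell}.
\]
If $\ell=\ln(1/\delta)$, we are done. Otherwise $e^\ell=(ek)^h\ge\binom nh$, and a union bound gives one fixed list that works for all $H$.

\emph{3) The term $\ell$.} If $\ell\ge h$, construction 2) suffices. Otherwise $\ell=\ln(1/\delta)$. Take $\lceil16v\ell\rceil$ independent uniform committees of size $\lceil k/v\rceil$, each of weight $1/(4\ell)$. They have total weight $O(v)$ and $O(k^2\ell/v)$ edges. Each meets $H$ with probability at least $1-e^{-1/v}\ge1/(2v)$. By the Chernoff bound, fewer than $4\ell$ of them meet $H$ with probability at most $e^{-\ell}=\delta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
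If $M\ge1$, cover the parties $j\le m$ by Lemma~\ref{lem:personal}. We cover the rest as follows and then apply Lemma~\ref{lem:plan}.

\emph{Case 1: $M\le k$.} Each $j$ with $M<j\le k$ forms its own committee of weight one and scale $2\sigma_j$. The singleton list at scale $2\sigma_{\lfloor k\rfloor}$ covers all $j>k$. These committees contribute $O(\Psi)$, because $\lfloor k\rfloor\sigma_{\lfloor k\rfloor}^2\le\Psi$.

\emph{Case 2: $M>k$.} Assume $m<n$, since otherwise everyone is covered. Then $m=\lfloor\sqrt{Mv^*}\rfloor$. Let $C_0>1$ be a large constant. If $C_0v^*\ge k$, use the singleton list. Otherwise $v^*<k$, so $\cost(v^*)\le M$ by continuity, and $\cost(C_0v^*)\le M/C_0$. In that case use Lemma~\ref{lem:collective} with $v=C_0v^*$. Either list has weight $O(v^*)$ and at most $M/2$ edges. At scale $2\sigma_m$, it covers each $j>m$ with the required probability. Its contribution is of order at most
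\[
v^*\sigma_m^2\le v^*S_m^2/m^2\le4S_m^2/M.\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}

\subsection{From Separated Families to Error}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
We may assume that the error is finite. Let $a_j=\Delta_j/2$ and $x_j=a_j(1+\xi_j)$, with independent uniform signs $\xi_j$. For $j\in H$ and $h\le|H|<n$, write $\bar H=[n]\setminus H$ and put
\begin{gather*}
u_{j,H}=\E[\xi_j\mid\mathcal V_{\bar H},\xi_{-j}],\\
q_{j,H}=\E[u_{j,H}^2\mid\rho],\qquad c_j=\E[Y\xi_j\mid\rho].
\end{gather*}
Call $(j,H)$ \emph{good} for $\rho$ if $q_{j,H}\le\epsilon_j^2/2$.

\emph{1) A fixed pair is usually good.} Let $P_\pm$ be the laws of $(\mathcal V_{\bar H},\xi_{-j})$ given $\xi_j=\pm1$. Then $u=u_{j,H}=(P_+-P_-)/(P_++P_-)$. With $\tau=\tanh(\epsilon_j/2)\le\epsilon_j/2$, privacy gives
\[
\E(u-\tau)_+=\frac{1-\tau}2\sum(P_+-e^{\epsilon_j}P_-)_+\le\frac{(1-\tau)\delta}2.
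\]
The same holds for $-u$. Since $|u|\le1$, we get $\E(u^2-\tau^2)_+\le\delta$. The inequalities of Jensen and Markov now give
\begin{equation}\label{eq:good}
\Pr_\rho[(j,H)\text{ is not good}]\le4\delta/\epsilon_j^2.
\end{equation}

\emph{2) Orthogonality.} In this step, condition on $\rho$ and fix a separated family. Abbreviate $u_j=u_{j,H_j}$ and $q_j=q_{j,H_j}$. For distinct $i,j\in J$, let $R$ be the complement of $H_i\cup H_j$. Let $\mathcal W$ consist of the view of $R$, the messages between $H_i$ and $H_j$, and all signs other than $\xi_i,\xi_j$.

Call a group's inputs, coins and setup strings its \emph{initial data}. No edge joins $H_i$ and $H_j$, so their initial data are independent given those of $R$ and the other signs. The event that the three groups exchange a specified transcript is an intersection of three events, one on each group's initial data. Thus the initial data of $H_i$ and $H_j$ remain independent given $\mathcal W$.

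The pair $(\mathcal V_{\bar H_j},\xi_{-j})$ carries the same information as $\mathcal W$ together with the initial data of $H_i$. Hence $u_j=\E[\xi_j\mid\mathcal W]$, and likewise for $i$. It follows that $\E u_iu_j=\E\xi_i\xi_j=0$.

By the definition of $u_j$, we have $\E u_j\xi_j=q_j$ and $\E u_j\xi_l=0$ for $l\ne j$. Also $\E Yu_j=c_j$, because $\bar H_j$ knows $Y$. So the variables $\xi_1,\dots,\xi_n$ and $\tilde u_j=u_j-q_j\xi_j$, $j\in J$, are centered and pairwise orthogonal, with
\begin{gather*}
\E(Y-F)\xi_j=c_j-a_j,\\
\E(Y-F)\tilde u_j=c_j(1-q_j),\qquad \E\tilde u_j^2=q_j(1-q_j).
\end{gather*}
For a good pair, either $q_j=0=c_j$ or $(1-q_j)/q_j\ge\epsilon_j^{-2}$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E[(Y-F)^2\mid\rho]\ge\sum_{j=1}^n(c_j-a_j)^2+\sum_{\substack{j\in J\\(j,H_j)\text{ good}}}\frac{c_j^2}{\epsilon_j^2}.
\end{equation}

\emph{3) Averaging.} Consider only those $j$ with $E_j:=\E[1/p_j]<\infty$. Let $\mathcal T_j$ be the set of $\rho$ for which the rule, given $j\in J$, produces a good pair $(j,H_j)$ with probability at least $1/2$. By spreadness, Eq.~\eqref{eq:good} and Eq.~\eqref{eq:assume},
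\[
\Pr[\rho\notin\mathcal T_j]\le64e^{\ell/5}\delta/\epsilon_j^2\le64\delta^{4/5}/\epsilon_j^2\le\epsilon_j^2/8.
\]
Averaging Eq.~\eqref{eq:bessel} over the rule and $\rho$ shows that the error is at least $\sum_j\phi_j$, where
\[
\phi_j=\E(c_j-a_j)^2+\frac{\E[\mathbf 1_{\mathcal T_j}p_jc_j^2]}{2\epsilon_j^2}.
\]
The bias condition gives $\E c_j\ge a_j-1/4\ge a_j/2$. Splitting $\E c_j$ according to $\mathcal T_j$ and applying Cauchy--Schwarz, we obtain
\[
\frac{a_j}2\le\frac{a_j}8+\epsilon_j\sqrt{\phi_j/8}+\epsilon_j\sqrt{2\phi_jE_j}.
\]
As $E_j\ge1$, this implies $\phi_j\ge\sigma_j^2/(100E_j)$.

Without the bias condition, use $(c-a)^2+pc^2/2\ge pa^2/3$ for $0\le p\le1$, and $\E[\mathbf 1_{\mathcal T_j}p_j]\ge\Pr[\mathcal T_j]^2/E_j$. These give $\phi_j\ge\Delta_j^2/(100E_j)$.
\end{proof}

\subsection{Finding Separated Sets}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $W$ be the adjacency matrix, $U_i$ the uniform law on $B_i$, and $\eta=16\theta/\ln K$. For a tuple $\mu=(\mu_i)$ of signed measures on the blocks, put $D(\mu)=\sum_{i<j}\mu_i^{\top}W\mu_j$. For probability measures, put
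\[
\Phi(\mu)=D(\mu)+\eta\sum_i\KL(\mu_i\|U_i).
\]
We grow pairwise separated sets $C_i\subset B_i$, starting from empty sets. Let $P_i$ consist of the vertices of $B_i$ with no neighbor in $\bigcup_{j\ne i}C_j$. Let $\Phi^*$ be the minimum of $\Phi$ over tuples supported on the $P_i$. Initially $\Phi^*\le\theta w$.

Suppose that $\Phi^*\le2\theta w$ and that more than $w/2$ of the sets have fewer than $h$ elements. We show that one of these sets can be enlarged by a vertex so that all $P_i$ stay nonempty and $\Phi^*$ rises by at most $\theta/h$. There are at most $wh$ such steps, so the bound $\Phi^*\le2\theta w$ persists, and the theorem follows.

\emph{1) Expansion at a minimizer.} Let $\mu$ attain $\Phi^*$. Each $\mu_i$ has full support on $P_i$, since moving a small mass $\zeta$ to a point of mass zero changes $\Phi$ by $\eta\zeta\ln\zeta+O(\zeta)<0$. The first-order terms of $\Phi$ at $\mu$ therefore vanish in all feasible directions. For every tuple $\tilde\mu$ of probability measures on the $P_i$, we get the exact identity
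\begin{equation}\label{eq:expand}
\Phi(\tilde\mu)-\Phi(\mu)=D(\tilde\mu-\mu)+\eta\sum_i\KL(\tilde\mu_i\|\mu_i),
\end{equation}
and both sides are nonnegative.

\emph{2) Choice of a vertex.} Put $D_l=\sum_{i\ne l}\mu_l^{\top}W\mu_i$. The numbers $D_l+2\eta\KL(\mu_l\|U_l)$ sum to $2\Phi^*\le4\theta w$. So some $l$ with $|C_l|<h$ satisfies
\[
D_l\le8\theta,\qquad\KL(\mu_l\|U_l)\le\tfrac14\ln K.
\]
Since $U_l(C_l)\le1/K$, data processing gives
\[
\mu_l(C_l)\ln K\le\KL(\mu_l\|U_l)+\ln2\le\tfrac12\ln K.
\]
Thus $\mu_l(C_l)\le1/2$, and there is a vertex $y\in P_l\setminus C_l$ whose neighborhood $N(y)$ satisfies
\[
d:=\sum_{i\ne l}d_i\le16\theta\le\tfrac12,\qquad d_i:=\mu_i(N(y)).
\]
Add $y$ to $C_l$. The sets remain separated. If $d=0$, then $\mu$ is still feasible, so assume $d>0$.

\emph{3) Two perturbations.} We change only the $\mu_i$ with $i\ne l$ and $d_i>0$. For these, let
\[
g_i=\mu_i(\cdot\mid N(y))-\mu_i(\cdot\mid B_i\setminus N(y)).
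\]
For $s\in[0,1]$, the measure $\mu_i+(s-d_i)g_i$ is a probability measure that gives mass $s$ to $N(y)$. Draw an index $I$ with $\Pr[I=i]=d_i/d$, and define
\[
\mu_i'=\mu_i-d_ig_i,\qquad\mu_i''=\mu_i+(d\mathbf 1_{I=i}-d_i)g_i.
\]
Both tuples are supported on the old $P_i$, and $\mu'$ is supported on the new ones. For $i\ne j$,
\[
\E[(d\mathbf 1_{I=i}-d_i)(d\mathbf 1_{I=j}-d_j)]=-d_id_j.
\]
Hence $\E D(\mu''-\mu)=-D(\mu'-\mu)$. Add Eq.~\eqref{eq:expand} for $\mu'$ to the expectation of Eq.~\eqref{eq:expand} for $\mu''$. The quadratic terms cancel, and $\Phi(\mu'')\ge\Phi(\mu)$, so
\[
\Phi(\mu')-\Phi(\mu)\le\eta\sum_i\big(\KL(\mu_i'\|\mu_i)+\E\KL(\mu_i''\|\mu_i)\big).
\]
We have $\KL(\mu_i'\|\mu_i)=-\ln(1-d_i)\le2d_i$, and $\mu_i''=\mu_i'$ unless $i=I$. Moreover, $\KL(\mu_I''\|\mu_I)\le d\ln(d/d_I)$. The expectation of this bound is $d$ times the entropy of $I$, which is at most $d\ln w$. Therefore
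\begin{align*}
\Phi(\mu')-\Phi(\mu)&\le\eta d(4+\ln w)\\
&\le\frac{2^{10}\theta^2\ln(ew)}{\ln K}\le\frac\theta h.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cores}]
Write $\lambda=\lambda(v)$, $z=\lfloor\gamma v\rfloor$ and $w=2z$. Then $2\le w\le v$ and $Mw\le2\gamma k^2\lambda$. For an integer $\kappa\le k/2$ chosen below, fix
\[
b=\lfloor|R|/(\kappa h)\rfloor\ge k/(4\kappa)
\]
disjoint blocks of size $\kappa h$ in $R$. Let $\nu$ be the law of a uniform $h$-subset of a uniform block. These choices do not depend on the graph or on $X$.

\emph{Case 1: $\lambda\le101h$.} Take $\kappa=2$, so that $b\ge k/8\ge w$. Put $L=\min\{\ell,h\}/6$, so that $\lambda\le606L$. Choose $w$ distinct blocks uniformly. Delete from them the vertices of $X$ and the endpoints of all edges between different chosen blocks. The expected number of deletions is at most
\[
\frac{|X|w}b+\frac{2Mw^2}{b^2}\le(8\gamma\sqrt\lambda+256\gamma\lambda)w\le\frac{Lw}4.
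\]
Condition on at most $Lw/2$ deletions, an event of probability at least $1/2$. At least $z$ blocks then lose at most $L$ vertices each. List $z$ of them in uniformly random order, and take a uniform $h$-subset of what remains of each. These sets are pairwise separated.

A given block occupies a given position with probability at most $2(w/b)/z=4/b$. Also,
\[
\frac{\binom{2h}h}{\binom{2h-\lfloor L\rfloor}h}=\prod_{0\le i<\lfloor L\rfloor}\frac{2h-i}{h-i}\le3^L\le e^{\ell/5}.
\]
So each set has law at most $4e^{\ell/5}\nu$.

\emph{Case 2: $\lambda>101h$.} By Eq.~\eqref{eq:lambda}, we have $\ell\ge100h\ln(ev)$ and $\lambda\le2\ell/\ln(ev)$. Take $K=\lceil e^{\ell/(20h)}\rceil\ge16$ and $\kappa=2K$. Since $100\le\ell/h\le\ln(ek)$,
\begin{gather*}
8\kappa v\le32e^{0.06\ell/h-1}\le e^{\ell/h-1}\le k,\\
\binom{\kappa h}h\le(4e)^he^{\ell/20}\le e^{\ell/5}.
\end{gather*}
In particular, $b\ge2v$. As $\lambda\le h^2$, we have $|X|\le\gamma n$, so at most $8\gamma b$ blocks have more than half of their vertices in $X$. Choose $w$ distinct blocks uniformly from the other $b'\ge b/2$ blocks, and remove $X$ from them. Each keeps at least $Kh$ vertices.

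Because $b'Kh\ge n/16$, the left side of Eq.~\eqref{eq:density} has expectation at most
\[
\frac{Mw^2}{(b'Kh)^2}\le512\gamma w\frac{\lambda}{h^2}\le\frac{\theta w}2.
\]
The last step uses
\[
\frac\lambda{h^2}\le\min\Big\{1,\frac{40\ln K}{h\ln(ew)}\Big\}\le40\cdot2^{10}\theta.
\]
Condition on Eq.~\eqref{eq:density}, which has probability at least $1/2$. Theorem~\ref{thm:sep} gives $z$ pairwise separated sets in distinct blocks. List them in uniformly random order. A given block occupies a given position with probability at most $2(w/b')/z\le8/b$. So each set has law at most $8\binom{\kappa h}h\nu\le8e^{\ell/5}\nu$.
\end{proof}

\subsection{Completing the Lower Bound}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We construct spread rules and apply Lemma~\ref{lem:rule}. The statement without the bias condition follows from the same rules, since $\Delta_j\ge\emin\sigma_j$.

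The rule with $J=\{1\}$ and a fixed $h$-set $H_1\ni1$ gives $\Omega(\sigma_1^2)$. It remains to obtain the other terms of $\Psi$.

\emph{Case 1: $M\le k$.} Fix disjoint $h$-sets $H_j\ni j$ for $j\le k$, and let $d_j$ count the edges leaving $H_j$. Order these sets at random, and put $j$ in $J$ if $H_j$ precedes all the sets joined to it by an edge. This rule is spread, and $p_j\ge1/(1+d_j)$. The error is therefore at least a constant times
\[
\sum_{j\le k}\frac{\sigma_j^2}{1+\E d_j},\qquad\text{where }\sum_j\E d_j\le2M.
\]
For $M\ge1$, Cauchy--Schwarz on the first $M$ terms bounds this sum below by $S_M^2/(3M)$. At most $M$ indices have $\E d_j>2$, so the sum is also at least $\frac13\sum_{M<j\le k}\sigma_j^2$.

\emph{Case 2: $M>k$.} The last term of $\Psi$ vanishes. Write $v=v^*$. If $v<2/\gamma$, then $S_m^2/M\le v\sigma_1^2=O(\sigma_1^2)$, and we are done. Otherwise $M\le\cost(v)$. Put
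\[
m_0=\sqrt{Mv}\le k\sqrt{\lambda(v)}\le n,\qquad\beta=\frac M{m_0}=\frac{m_0}v\ge1.
\]
Then $m=\lfloor m_0\rfloor$. Let $T$ consist of the first $\lfloor m_0/2\rfloor\ge m/3$ parties. Take $\nu$ from Lemma~\ref{lem:cores} with $R=[n]\setminus T$, and put $z=\lfloor\gamma v\rfloor\ge\gamma v/2$.

Given $G$, let $d_j$ be the degree of $j\in T$, and set
\[
\pi_j=\frac\gamma{6(d_j+\beta)}.
\]
Call $j$ \emph{heavy} if $d_j>\gamma m_0/2$, and \emph{light} otherwise. The rule runs one of two procedures, each with probability $1/2$.

\emph{Heavy parties.} There are at most $4M/(\gamma m_0)$ of them, and each has $\pi_j\le1/(3m_0)$. Their $\pi_j$ thus sum to at most $4/(3\gamma v)\le1$. Select at most one heavy party, choosing $j$ with probability $\pi_j$. Let $J=\{j\}$ and $H_j=\{j\}\cup C$ with $C\sim\nu$. If none is selected, output the empty family.

\emph{Light parties.} Mark each independently with probability $\pi_j$. If more than $z$ are marked, or if their degrees sum to more than $\gamma m_0$, output the empty family. Otherwise, let $J$ consist of the marked parties with no marked neighbor of equal or larger degree. This is an independent set. Apply Lemma~\ref{lem:cores} with $X$ the set of all neighbors of marked parties. Form $H_j$ by adding the $i$-th element $j$ of $J$ to the $i$-th set of the sequence. These sets form a separated family.

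Given that a light party $j$ is marked, it can fail to enter $J$ only through one of the following events. We bound each by Markov's inequality.
\begin{itemize}
\item A neighbor of degree at least $d_j$ is marked. This has probability at most $\gamma/6$.
\item At least $z$ other parties are marked. Their expected number is at most $\gamma|T|/(6\beta)\le\gamma v/12$, so this has probability at most $1/6$.
\item The degrees of the other marked parties sum to more than $\gamma m_0/2$. The expected sum is at most $\gamma|T|/6\le\gamma m_0/12$, so this has probability at most $1/6$.
\end{itemize}
Hence $p_j\ge\pi_j/4$ for every $j\in T$. The rule is spread, with $\nu_j$ the law of $\{j\}\cup C$ for $C\sim\nu$, because the bound of Lemma~\ref{lem:cores} holds for each outcome of the marks. Finally,
\[
\sum_{j\in T}\E[1/p_j]\le\frac{24}\gamma(2M+\beta|T|)=O(M),
\]
and $\sum_{j\in T}\sigma_j\ge S_m/3$. Lemma~\ref{lem:rule} and Cauchy--Schwarz give error $\Omega(S_m^2/M)$.
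\end{proof}

\section{Proofs of the Corollaries}

For $a,v\ge1$, Eq.~\eqref{eq:lambda} gives
\begin{equation}\label{eq:scale}
a\le\cost(v)/\cost(av)\le a\ln(ea).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
If $M\le k$, then $v^*=k$ and $\Psi=(1+\lfloor k\rfloor)\sigma^2$. If $M>k$, then $\Psi=(1+m^2/M)\sigma^2$ and $m^2/M\le v^*$. If in addition $v^*>1$, then $Mv^*\le n^2$, so $m^2/M\ge v^*/4$. Thus $\Psi=\Theta(v^*\sigma^2)$ in all cases. The second statement follows by inverting this relation with Eq.~\eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:turan}]
Take $\delta=0$. The claimed quantity is then $\Theta(\cost(v))$. Lemma~\ref{lem:cores}, applied with $v/\gamma$, finds $v$ pairwise separated $h$-sets in every graph with at most $\cost(v/\gamma)$ edges.

Conversely, apply Lemma~\ref{lem:collective} with $v/C_1$ for a large constant $C_1$. It gives a list with total weight less than $v$ and $O(\cost(v/C_1))$ edges, in which every $h$-set meets weight at least one. A committee is a clique, so it cannot meet two separated sets. The graph of this list therefore has fewer than $v$ pairwise separated $h$-sets. Eq.~\eqref{eq:scale} completes the proof.
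\end{proof}

\end{document}
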